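\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[left=3.6cm,right=3.6cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\small\centering\rm}{\thesection}{1 em}{}
\titleformat{\subsection}{\normalsize\it}{\thesubsection}{1 em}{}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bin}{\{0,1\}^{\mathbb{N}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\normalsize\bf A LOCAL KAKUTANI CRITERION FOR KERNEL DENSITY ESTIMATION ON BINARY SEQUENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel estimates of a Radon-Nikodym derivative on $\bin$ are studied under a weighted Hamming metric. For arbitrary summable weights, and a dominating product measure whose success probabilities $p_i$ stay away from $0$ and $1$, the moving window and exponential kernel estimates are consistent for all bounded densities and all admissible bandwidths if and only if the sums of $(p_i-1/2)^2$ over coordinates of comparable weight are bounded. Under a regularity condition on the weights, the same criterion characterizes the Lebesgue density theorem; without that condition the density theorem can fail for the fair coin. For the weights $i^{-\gamma}$, $\gamma>1$, the fair coin is shown to be the only stationary source with binary symmetric noise for which either estimate is consistent in this sense, or for which the density theorem holds.
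\end{abstract}

\section{INTRODUCTION}
We ask which dominating measures allow the density of an infinite binary sequence to be estimated by a kernel method. \citet{bharath} constructed a histogram on the cylinders of $\bin$, studied its mean-square consistency at continuity points of the density, and stressed that the outcome is tied to the geometry of the space and to the dominating product measure. The metrics in that work look only at the first position where two sequences disagree. Their balls are cylinders, so martingale convergence controls the bias whatever the dominating measure. Binary data are more commonly compared through a weighted count of all their disagreements. This distance underlies the kernel of \citet{AA}, and it is the one used for trees by \citet{balding}. It induces the product topology, but its balls are far from being cylinders, and the bias is then governed by the Lebesgue density theorem. In infinite dimensions that theorem can fail, and it usually enters consistency proofs as an assumption; see \citet{CG}.

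We obtain three results. The first concerns product measures with success probabilities bounded away from $0$ and $1$, and allows arbitrary summable weights. The moving window and exponential kernel estimates are consistent for all bounded densities exactly when the series $\sum(p_i-1/2)^2$, by which \citet{kakutani} decides equivalence with the fair coin, is bounded over each dyadic range of weights, uniformly in the range. The second result shows that, for regular weights, this condition is equivalent to the almost everywhere density theorem and yields a maximal inequality in every $L^p$, $p>1$. An example shows that regularity cannot simply be omitted. The third result dispenses with independence. Take any stationary source observed through binary symmetric noise; it need not be Markov, mixing or ergodic. The exponential kernel estimate is consistent exactly when the source is the fair coin or the dyadic ranges contain boundedly many weights. For the weights $i^{-\gamma}$ the moving window estimate also singles out the fair coin.

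The closest earlier work concerns Gaussian measures on Hilbert space. \citet{preiss} showed that the density theorem can fail there, \citet{tiser} proved it when the covariance decays quickly, and \citet{PRT} made the failure uniform. A recent preprint \citep{LDT} treats the Gaussian problem through a condition on the spectrum of the covariance; like us, it writes a smooth kernel as a mixture of balls. For the uniform measure on a finite cube with equal weights, \citet{HKS} proved a dimension-free maximal inequality, while \citet{BMSW} showed that unequal weights can destroy such inequalities in $\mathbb{Z}^d$. We know of no earlier characterization for binary sequences. Their balls depend on the arithmetic of the weights, and in general no local limit theorem describes them. Our first result avoids this difficulty by working with the distance from a random point of a ball to its boundary. Section 2 fixes the setting, Section 3 contains the tools, Section 4 has the main results, and Section 5 notes what remains open.

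\section{SETUP AND SOME ISSUES}
We code the two symbols as $\pm1$ and write $x^i$ for $x$ with its $i$th symbol changed. Given weights $w_1\ge w_2\ge\cdots>0$ with finite sum, put
\[
d(x,y)=\sum_i w_i\,\I_{x_i\ne y_i},\qquad B(x,r)=\{y:d(x,y)\le r\}.
\]
Let $\lambda$ be a probability measure with full support, and let $X^{(1)},\dots,X^{(N)}$ be independent with density $f$ with respect to $\lambda$. The kernel estimate with bandwidth $h$ is
\[
f_N(x)=\frac{1}{NV_h(x)}\sum_{n=1}^NK\Big(\frac{d(x,X^{(n)})}{h}\Big),\qquad
V_h(x)=\int K\Big(\frac{d(x,y)}{h}\Big)d\lambda(y).
\]
We consider the \emph{moving window} $K=\I_{[0,1]}$ and the \emph{exponential kernel} $K(u)=e^{-u}$. The means of the two estimates are $A_hf$ and $P_{1/h}f$, where
\[
A_rf(x)=\frac{\int_{B(x,r)}f\,d\lambda}{\lambda(B(x,r))},\qquad
P_tf(x)=\frac{\int e^{-td(x,y)}f(y)\,d\lambda(y)}{\int e^{-td(x,y)}\,d\lambda(y)}.
\]
These are Markov kernels, and we write $\lambda A_r(F)=\int A_r\I_F\,d\lambda$, and similarly $\lambda P_t$.

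By compactness $\inf_xV_h(x)>0$ for every $h>0$. Bandwidths $h_N$ are \emph{admissible} if $h_N\to0$ and $N\inf_xV_{h_N}(x)\to\infty$. An estimate is \emph{consistent} if $\int\E(f_N-f)^2d\lambda\to0$ for every bounded density $f$ and all admissible bandwidths. The \emph{density theorem holds} if $A_rf\to f$ almost everywhere as $r\to0$, for every bounded Borel $f$.

The coordinates are grouped by weight into the blocks
\[
W_j=\{i:2^{-j-1}<w_i\le2^{-j}\},\qquad n_j=|W_j|,\qquad j\in\mathbb{Z}.
\]
The weights are \emph{regular} if the function
\[
v(u)=u^2+\sum_{i:\,w_i\le u}w_i^2
\]
satisfies $\sup_{u>0}v(2u)/v(u)<\infty$. This is the case when $w_i=i^{-\gamma}$ with $\gamma>1$, when $n_j$ is bounded, and when $n_j$ is eventually nondecreasing. It is also the case when the coordinates are the nodes of a $b$-ary tree and generation $g$ has weight $z^g$, with $bz<1$.

Two classes of dominating measures will appear. By a \emph{Bernoulli measure} we mean a product measure whose means $m_i=2p_i-1$ satisfy $|m_i|\le\theta$ for some $\theta<1$. For such a measure put
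\[
\kappa_j=\sum_{i\in W_j}m_i^2,\qquad \kappa=\sup_j\kappa_j .
\]
A \emph{noisy source} is the law of $(\xi_i\eta_i)_{i\ge1}$, where $\xi$ is any random sequence of signs and the $\eta_i$ are independent signs, independent of $\xi$, with a common mean $\theta\in(0,1)$.

The obstacle to consistency is that a point drawn from $\lambda$ restricted to a ball need not resemble a point drawn from $\lambda$. The restriction favors changes from less probable symbols to more probable ones. In lossy compression this drift is known as natural type selection \citep{ZR}. If many coordinates drift together, the balls around typical points are filled with atypical points, where the density may take unrelated values.

\section{PRELIMINARIES ON $\bin$}
Constants $c,C>0$, and those implied by $\asymp$, may depend on $\theta$ and $p$. They may also depend on $\kappa$ when it is assumed finite, and on the regularity constant when regularity is assumed. Let $\Pi_j$ be conditional expectation under $\lambda$ given the coordinates with $w_i>2^{-j}$, and let $f^*=\sup_j\Pi_j|f|$. We use the Berry-Esseen theorem in the following form: if a sum of independent variables with values in $[0,M]$ has standard deviation $s$, then its distribution function is within $CM/s$ of the normal one with the same mean and variance.

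\subsection{Consistency and absolute continuity}
\begin{lemma}\label{UI}
Let $\lambda$ have full support, and let $Q_h$ be either $A_h$ or $P_{1/h}$. The following are equivalent:
\begin{itemize}
\item[(a)] the corresponding estimate is consistent;
\item[(b)] $Q_hf\to f$ in measure as $h\to0$, for every bounded Borel $f$;
\item[(c)] $\sup_{h>0}\lambda Q_h(F)\to0$ as $\lambda(F)\to0$.
\end{itemize}
If the density theorem holds, then both estimates are consistent.
\end{lemma}
\begin{proof}
The variance of $f_N(x)$ is at most $Q_hf(x)/(NV_h(x))$, so (b) implies (a). Every bounded function is a linear combination of bounded densities, and every sequence of bandwidths tending to $0$ becomes admissible when its terms are repeated often enough. Hence (a) implies (b).

For continuous $f$ we have $Q_hf\to f$ uniformly; for the exponential kernel this follows from $P_t(x,B(x,2\epsilon)^c)\le e^{-t\epsilon}/\lambda(B(x,\epsilon))$. Lusin's theorem then shows that (c) implies (b). Suppose that (b) holds, that $\lambda(F_n)\to0$ and that $\lambda Q_{h_n}(F_n)\ge c$. Since $\lambda Q_h\le\lambda/\inf V_h$, we must have $h_n\to0$. By (b) the measures $\lambda Q_{h_n}\ll\lambda$ converge on every Borel set. The Vitali-Hahn-Saks theorem makes them uniformly absolutely continuous, which is a contradiction.

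Finally, let $Y\sim P_t(x,\cdot)$, let $T$ be an independent standard exponential variable, and put $R=d(x,Y)+T/t$. The joint law of $(Y,R)$ is proportional to $e^{-tr}\I_{d(x,y)\le r}\,d\lambda(y)\,dr$. Therefore
\begin{equation}\label{mix}
P_tf(x)=\E\,A_Rf(x).
\end{equation}
Since $R\to0$ in probability as $t\to\infty$, the last assertion follows.
\end{proof}

\subsection{The exponential kernel}
For the rest of this section $\lambda$ is a Bernoulli measure. Put $\rho_i=\tanh(tw_i/2)$, so that $e^{-td(x,y)}$ is proportional to $\prod_i(1+\rho_ix_iy_i)$. If $Y\sim P_t(x,\cdot)$, the indicators $Z_i=\I_{Y_i\ne x_i}$ are independent, with means
\begin{equation}\label{flip}
q_i=\frac{(1-\rho_i)(1-m_ix_i)}{2(1+\rho_im_ix_i)}\asymp e^{-tw_i},\qquad 1-q_i\ge c.
\end{equation}
Equivalently,
\begin{equation}\label{mean}
\E Y_i-m_i=a_i(x_i-\rho_im_i)=a_i(x_i-m_i)+b_i,
\end{equation}
where
\[
a_i=\frac{\rho_i(1-m_i^2)}{1-\rho_i^2m_i^2},\qquad b_i=a_i(1-\rho_i)m_i .
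\]
The term $b_i$ is the drift described in Section 2.

\begin{lemma}\label{soft}
If $\kappa<\infty$ and $1<p<\infty$, then $\|\sup_tP_t|f|\|_p\le C\|f\|_p$. The same bound holds when $P_t$ acts on a fixed set of coordinates and leaves the others unchanged.
\end{lemma}
\begin{proof}
Let $T_t$ keep coordinate $i$ with probability $\rho_i$ and otherwise redraw it from $\lambda$, independently over $i$. If the $U_i$ are independent uniform variables on $[0,1]$, then $T_tf$ is the average over $U$ of the conditional expectation of $f$ given $\{x_i:U_i\le\rho_i\}$. For fixed $U$ these $\sigma$-algebras increase with $t$. By Doob's inequality, the supremum of $T_t$ over rational $t$ is bounded on every $L^p$, $p>1$.

Under $T_t(x,\cdot)$ coordinate $i$ changes with probability $q_i'=(1-\rho_i)(1-m_ix_i)/2$, and $|q_i-q_i'|\le C|m_i|\rho_iq_i'$. The likelihood ratio of $P_t(x,\cdot)$ to $T_t(x,\cdot)$ is thus a product of independent, uniformly bounded factors with mean $1$ and variance at most $Cm_i^2\rho_i^2(1-\rho_i)$. These variances sum to at most
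\[
C\kappa\sum_j\min\big(t^24^{-j},e^{-t2^{-j-1}}\big)\le C.
\]
Hence each moment of the likelihood ratio is bounded uniformly in $x$ and $t$. H\"older's inequality gives $P_t|f|\le C(T_t|f|^s)^{1/s}$ with $s=(1+p)/2$. The first claim follows, because $P_tf(x)$ is continuous in $t$. For the second, set $\rho_i=1$ on the coordinates left unchanged.
\end{proof}

\subsection{From balls to the exponential kernel}
Put $\sigma(t)^2=t^2v(1/t)=1+\sum_{i:\,tw_i\le1}(tw_i)^2$. The next lemma does not require $\kappa<\infty$.

\begin{lemma}\label{local}
Suppose the weights are regular. For each $x$ and $r>0$ there is a $t>0$, with $r\asymp t^{-1}+\sum_iw_ie^{-tw_i}$, such that for all $f\ge0$
\[
A_rf(x)\le C\sigma(t)\int e^{-t|d(x,y)-r|}f(y)\,P_t(x,dy)\le C\sigma(t)P_tf(x).
\]
\end{lemma}
\begin{proof}
Let $Y\sim P_t(x,\cdot)$ and write $S=td(x,Y)=S'+S''$, where $S'$ collects the terms with $tw_i\le1$. By (\ref{flip}) and regularity,
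\[
\Var S'\asymp\sigma^2-1,\qquad \Var S''\le C\sum_{k\ge0}e^{-2^k}t^2v(2^{k+1}/t)\le C\sigma^2 .
\]
So $|S''-\E S''|\le C_1\sigma$ with probability at least $1/2$. Suppose $\sigma\ge L_0\ge2$. By the Berry-Esseen theorem, an interval of length $2L_0$ centered within $C_1\sigma$ of $\E S'$ contains $S'$ with probability at least $(cL_0-C)/\sigma$. Fix $L_0$ so that $cL_0-C\ge1$. When $\sigma<L_0$, apply Chebyshev's inequality to $S$ instead. In both cases, for a suitable constant $L$,
\[
\Prob(|S-\E S|\le L)\ge1/(2\sigma).
\]
The function $t\mapsto\sum_iw_iq_i+L/t$ is continuous and runs from $\infty$ to $0$. Choose $t$ at which it equals $r$, that is, $\E S+L=tr$. Then
\[
A_rf(x)=\frac{\E\big[e^{S-tr}\I_{S\le tr}f(Y)\big]}{\E\big[e^{S-tr}\I_{S\le tr}\big]},
\]
and the denominator is at least $e^{-2L}/(2\sigma)$.
\end{proof}

\subsection{Complex bandwidths}
For complex $z$ with $|z|\le2^j$, let $P_{j,z}$ act on the coordinates with $w_i\le2^{-j}$ by integration against
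\[
\prod_{i:\,w_i\le2^{-j}}\frac{1+\rho_ix_iy_i}{1+\rho_im_ix_i}\;d\lambda(y),\qquad \rho_i=\tanh(zw_i/2),
\]
and leave the other coordinates unchanged. This kernel is bounded and analytic in $z$, and the identity (\ref{mean}) remains valid for it.

\begin{lemma}\label{complex}
Let $\kappa<\infty$ and $1<p\le2$. There is a $c_1\in(0,1/8]$ such that $\|P_{j,z}f\|_p\le C\|f\|_p$ whenever $|z|\le8c_12^j$. If in addition $\Pi_{j+k}f=0$ for some $k\ge0$, then $\|P_{j,z}f\|_p\le C2^{-k}\|f\|_p$.
\end{lemma}
\begin{proof}
We use the convexity inequality $\|g\|_p^2\ge|\E g|^2+(p-1)\|g-\E g\|_p^2$, valid for complex $g$ and $1<p\le2$ \citep{RX}. With $\chi=x_i-m_i$ and $\beta=(p-1)(1-\theta)^2$, it gives $\|u+u'\chi\|_p^2\ge|u|^2+\beta|u'|^2$. If $|a|^2\le\beta/2$, the Cauchy-Schwarz inequality gives
\[
\|u+u'(a\chi+b)\|_p^2\le|u+bu'|^2+|au'|^2\le(1+2|b|^2/\beta)(|u|^2+\beta|u'|^2).
\]
So the map $1\mapsto1$, $\chi\mapsto a\chi+b$ has norm at most $e^{|b|^2/\beta}$. By Fubini's theorem, the $L^p$ norm of a tensor product of such maps is at most the product of their norms.

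The factors of $P_{j,z}$ have $|a_i|\le Cc_12^jw_i$ and $|b_i|\le C|m_i|2^jw_i$. Take $c_1$ so small that $|a_i|^2\le(\beta/2)4^jw_i^2$. Since
\begin{equation}\label{tail}
\sum_{i:\,w_i\le2^{-j}}m_i^2\,4^jw_i^2\le2\kappa\qquad\text{for every }j,
\end{equation}
the first claim follows.

For the second we may assume that $f$ depends on finitely many coordinates. Multiply $a_i$ and $b_i$ by a complex number $\zeta$ for each $i$ with $w_i\le2^{-j-k}$. For $|\zeta|\le2^k$ the same estimates, with (\ref{tail}) at $j+k$, bound the new operator by $C$. Its value at $f$ is a polynomial in $\zeta$, which vanishes at $\zeta=0$ because $\Pi_{j+k}f=0$. The Schwarz lemma at $\zeta=1$ gives the result.
\end{proof}

\section{KERNEL ESTIMATES AND MAIN RESULTS}
We begin with the criterion for Bernoulli measures. It places no restriction on the weights beyond summability.

\begin{theorem}\label{main}
For a Bernoulli measure $\lambda$ the following are equivalent:
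\begin{itemize}
\item[(i)] $\kappa<\infty$;
\item[(ii)] the moving window estimate is consistent;
\item[(iii)] the exponential kernel estimate is consistent;
\item[(iv)] $P_tf\to f$ almost everywhere as $t\to\infty$, for all $f\in L^p(\lambda)$ and $p>1$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Necessity of (i).} Suppose $\kappa=\infty$. Let $j\to\infty$ through indices for which $\kappa_j=\max_{l\le j}\kappa_l$, so that $n_j\ge\kappa_j\to\infty$. Put $t=2^j$, draw $X\sim\lambda$, and then draw $Y\sim P_t(X,\cdot)$. The pairs $(X_i,Y_i)$ are independent. For $i\in W_j$ we have $m_ib_i\ge2c_2m_i^2$ with a constant $c_2>0$. Let
\[
F_j=\Big\{y:\sum_{i\in W_j}m_i(y_i-m_i)\ge c_2\kappa_j\Big\}.
\]
By (\ref{mean}) and Chebyshev's inequality, $\lambda(F_j)\to0$ and $\Prob(Y\in F_j)\to1$. By Lemma \ref{UI}, (iii) fails.

To pass to balls we use (\ref{mix}), and we must show that the radius $R$ depends only weakly on $X$. Write $n=n_j$ and split the coordinates into $W=W_j$, the set $O=\{i:tw_i>\sqrt n\}$, and the remainder $G$. Let $S_W,S_O,S_G$ be the corresponding sums of $tw_iZ_i$, so that $tR=S_W+T+S_G+S_O$. Put $s^2=\sum_{i\in G}(tw_i)^2e^{-tw_i}$. Both unconditionally and given $X$, we have $\Var S_W\asymp n$ and $\Var S_G\asymp s^2$. For a large constant $L$, the event
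\[
\Omega=\big\{|S_W+T-\E(S_W+T)|\le L\sqrt n,\ \ |S_G-\E S_G|\le Ls\big\}
\]
has probability at least $3/4$.

Condition on $X$ and apply the Berry-Esseen theorem twice. The sum $S_W$ falls in any unit interval with probability at most $C/\sqrt n$, so $S_W+T$ has density at most $C/\sqrt n$. The sum $S_G$ has terms at most $\sqrt n$, so it falls in any interval of length $2L\sqrt n$ with probability at most $C\sqrt n/(\sqrt n+s)$. Hence, given $X$, the law of $S_W+T+S_G$ restricted to $\Omega$ has density at most $C/(\sqrt n+s)$. It is carried by an interval of length $2L(\sqrt n+s)$ which does not depend on $X$. It is therefore at most $C$ times the uniform law on that interval.

Given $X$, the variable $S_O$ is independent of $S_W$, $T$ and $S_G$. Compare the $Z_i$, $i\in O$, with independent indicators of means $(1-\rho_i)/2$. By (\ref{flip}) the sum of the chi-squared distances is at most
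\[
C\sum_{i\in O}m_i^2e^{-tw_i}\le Ce^{-\sqrt n/2}\sum_{l<j}\kappa_le^{-2^{j-l-2}}\le Cne^{-\sqrt n/2}\to0.
\]
So the conditional law of $S_O$ is within $o(1)$ in total variation of a law which does not depend on $X$. Combining these facts with (\ref{mix}),
\[
\Prob(Y\in F_j)=\E\,A_R\I_{F_j}(X)\le\tfrac14+o(1)+C\sup_r\lambda A_r(F_j).
\]
The left side tends to $1$, so (ii) fails by Lemma \ref{UI}.

\medskip
\emph{Sufficiency of (i).} Let $\kappa<\infty$. Lemma \ref{soft} and the convergence for continuous functions give (iv), and (iv) implies (iii). It remains to verify condition (c) of Lemma \ref{UI} for balls.

Fix $r$, write $V(x)=\lambda(B(x,r))$, and now draw $X\sim\lambda$ and $Y\sim A_r(X,\cdot)$. Define the \emph{slack} $\Delta=r-d(X,Y)$. The pair $(X,Y)$ has density $\I_{\Delta\ge0}/V(x)$ with respect to $\lambda\otimes\lambda$. Under $\lambda\otimes\lambda$ the distance is an infinite sum of independent variables whose atoms have mass at most $1-c$. By L\'evy's theorem on such sums it has no atoms, so $\Delta>0$ almost surely. We treat separately the coordinates heavier and lighter than the slack. All the bounds below are uniform in $r$.

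\emph{Heavy coordinates.} Let $D=\{i:X_i\ne Y_i\}$ and $I=\{i\in D:w_i>\Delta\}$. Both $\Delta$ and the finite set $I$ are functions of $D$. Changing $Y_i$ maps the event $\{i\in I\}$ into $\{w_i\le\Delta<2w_i\}$ and alters probabilities by a bounded factor. An interval $(\Delta/2,\Delta]$ contains weights from at most two blocks, so
\begin{equation}\label{heavy}
\E\sum_{i\in I}m_i^2\le C\,\E\sum_im_i^2\,\I_{\Delta/2<w_i\le\Delta}\le C\kappa .
\end{equation}

Let $X'$ be $X$ with the symbols in $I$ changed. It agrees with $Y$ wherever $w_i>\Delta$. Under $\lambda\otimes\lambda$, given $D$, the signs $(X_i)_{i\in I}$ are uniform and independent of the other coordinates of $X$. Under the actual law, given $D$ and those other coordinates, they therefore have a distribution proportional to $1/V$.

The ball $B(x^i,r)$ is obtained from $B(x,r)$ by changing symbol $i$, so $|\log V(x^i)-\log V(x)|\le C|m_i|$. Regard $\log V$ as a function of $u=(x_i)_{i\in I}$, subtract its mean under the uniform law, and call the result $\phi$. The bounded differences inequality gives $\E_ue^{s\phi}\le\exp(Cs^2\sum_Im_i^2)$ for real $s$, where $\E_u$ denotes the uniform average. Also $\E_ue^{-\phi}\ge1$. So the conditional mean of $V(X')/V(X)$ is
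\[
\frac{\E_ue^{\phi(-u)-2\phi(u)}}{\E_ue^{-\phi(u)}}\le\big(\E_ue^{2\phi}\;\E_ue^{-4\phi}\big)^{1/2}\le\exp\Big(C\sum_{i\in I}m_i^2\Big).
\]
Together with (\ref{heavy}) and Markov's inequality, this gives $\Prob(V(X')>MV(X))\le C/\log M$ for $M\ge2$. Exchanging $X_i$ and $Y_i$ for $i\in I$ preserves both $\lambda\otimes\lambda$ and $\Delta$. Consequently, for every Borel set $F'$,
\begin{equation}\label{swap}
\Prob(X'\in F')\le\frac{C}{\log M}+M\iint\frac{\I_{F'}(x')\,\I_{\Delta\ge0}}{V(x')}\,d\lambda\,d\lambda=\frac{C}{\log M}+M\lambda(F').
\end{equation}

\emph{Light coordinates.} Let $\psi(u)=\sin(\frac\pi2\log_2\frac1u)$ on $[1/4,1]$ and $\psi=0$ elsewhere. This function is Lipschitz, and $\sum_j\psi(2^ju)^2=1$ for $u>0$. Given $(X,Y)$, draw an integer $J$ which equals $j$ with probability $\psi(2^j\Delta)^2$. Then $\Delta\le2^{-J}$. On the event $J=j$, the sequence $Y$ has the continuous density
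\[
g_j(y)=\int\frac{\psi\big(2^j(r-d(x,y))\big)^2}{V(x)}\,d\lambda(x).
\]

Fix $y$, $i$, and the coordinates of $x$ other than $x_i$. Let $\alpha_0,\alpha_1$ be the values of $(1+m_ix_i)/(2V(x))$ at $x_i=y_i$ and at $x_i=-y_i$. Let $\psi_0,\psi_1$ be the corresponding values of $\psi(2^j(r-d(x,y)))$. The contributions to $g_j(y)$ and $g_j(y^i)$ are
\[
\Gamma=\alpha_0\psi_0^2+\alpha_1\psi_1^2,\qquad\Gamma'=\alpha_1\psi_0^2+\alpha_0\psi_1^2 .
\]
We have $|\log(\alpha_0/\alpha_1)|\le C|m_i|$ and $|\psi_0-\psi_1|\le C2^jw_i$. Unless $\Gamma=\Gamma'=0$, it follows that
\begin{align*}
\big(\sqrt\Gamma-\sqrt{\Gamma'}\big)^2&\le\frac{(\alpha_0-\alpha_1)^2(\psi_0^2-\psi_1^2)^2}{(\alpha_0+\alpha_1)(\psi_0^2+\psi_1^2)}\\
&\le Cm_i^2\,4^jw_i^2\,\big(\alpha_0\I_{\psi_0>0}+\alpha_1\I_{\psi_1>0}\big).
\end{align*}
The left side is a convex function of $(\Gamma,\Gamma')$. Integrating over the other coordinates of $x$, and then over $y$, we get
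\[
\int\Big(\sqrt{g_j(y)}-\sqrt{g_j(y^i)}\Big)^2d\lambda(y)\le Cm_i^2\,4^jw_i^2\;\Prob(1/4<2^j\Delta<1).
\]

A Bernoulli measure satisfies the logarithmic Sobolev inequality
\[
\int g\log\frac{g}{\int g\,d\lambda}\,d\lambda\le C\sum_i\int\Big(\sqrt{g(y)}-\sqrt{g(y^i)}\Big)^2d\lambda(y);
\]
see Chapter 5 of \citet{BLM}. Apply it to $g_j$ in the coordinates with $w_i\le2^{-j}$, use (\ref{tail}), and sum over $j$. This gives
\[
\sum_j\int g_j\log\frac{g_j}{\Pi_jg_j}\,d\lambda\le C\kappa .
\]
The negative parts of these integrands have total integral at most $\sum_j\int\Pi_jg_j\,d\lambda=1$. Hence
\begin{equation}\label{light}
\Prob\big(g_J(Y)>M\,\Pi_Jg_J(Y)\big)\le C/\log M .
\end{equation}

\emph{Conclusion.} Let $\lambda(F)\le\epsilon^2$ and put $F'=\{\sup_j\Pi_j\I_F>\epsilon\}$. Doob's inequality gives $\lambda(F')\le\epsilon$. The sequences $X'$ and $Y$ agree wherever $w_i>2^{-J}$, so $\Pi_J\I_F(Y)>\epsilon$ implies $X'\in F'$. The probability that $Y\in F$, $\Pi_J\I_F(Y)\le\epsilon$ and $g_J(Y)\le M\,\Pi_Jg_J(Y)$ all occur is at most
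\[
M\sum_j\int\I_F\;\I_{\Pi_j\I_F\le\epsilon}\;\Pi_jg_j\,d\lambda\le M\epsilon .
\]
By (\ref{swap}) and (\ref{light}),
\[
\lambda A_r(F)=\Prob(Y\in F)\le2M\epsilon+C/\log M .
\]
The choice $M=\epsilon^{-1/2}$ yields condition (c) of Lemma \ref{UI}.
\end{proof}

For example, take $w_i=i^{-\gamma}$ and $m_i=\frac12i^{-\delta}$ with $\delta\ge0$. The estimates are consistent exactly when $\delta\ge1/2$. At $\delta=1/2$ they are consistent although $\lambda$ is singular to the fair coin.

Theorem \ref{main} gives convergence of the ball averages in measure. Convergence almost everywhere depends on the weights in a finer way.

\begin{theorem}\label{ae}
(a) Let $\lambda$ be a Bernoulli measure and let the weights be regular. The density theorem holds if and only if $\kappa<\infty$. In that case, for every $p>1$ and $f\in L^p(\lambda)$,
\[
\big\|\sup_{r>0}A_r|f|\big\|_p\le C\|f\|_p,
\]
and $A_rf\to f$ almost everywhere.

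(b) There are summable weights for which the density theorem fails for the fair coin, although both estimates are consistent.
\end{theorem}
\begin{proof}
(a) Necessity follows from Lemma \ref{UI} and Theorem \ref{main}. For sufficiency it is enough to prove the maximal inequality for $1<p\le2$. Jensen's inequality then gives it for larger $p$, and convergence follows by approximation with continuous functions.

Choose an integrable $\Phi(u)\ge e^{-|u|}$ whose Fourier transform is supported in $[-1,1]$. A multiple of the convolution of $e^{-|u|}$ with the Fej\'er kernel will do. With $c_1$ from Lemma \ref{complex}, define
\[
M_jf(x)=\sup_{c_12^j\le t\le c_12^{j+1}}\ \sup_{u\in\mathbb{R}}\ \sigma(t)\Big|\int\Phi\big(td(x,y)-u\big)f(y)\,P_t(x,dy)\Big|.
\]
Each $M_j$ is sublinear, and $M_jf\le M_jg$ when $|f|\le g$. By Lemma \ref{local}, $\sup_rA_r|f|\le C\sup_jM_j|f|$.

Let $P_t'$ denote $P_t$ acting only on the coordinates with $w_i>2^{-j}$. For $|s|\le1$, integrate first over the remaining coordinates. By (\ref{flip}), the characteristic function of their contribution to $td(x,Y)$ has modulus at most $\exp(-cs^2t^2\sum_{w_i\le2^{-j}}w_i^2)$. By regularity this is at most $Ce^{-cs^2\sigma(t)^2}$. So
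\[
\Big|\int e^{\mathrm{i}std(x,y)}f(y)\,P_t(x,dy)\Big|\le Ce^{-cs^2\sigma(t)^2}\,P_t'\big|P_{j,t(1-\mathrm{i}s)}f\big|(x).
\]
Fourier inversion of $\Phi$ now yields
\begin{equation}\label{Mj}
M_jf\le C\sup_tP_t'\Big(\sup_{|z|\le4c_12^j}|P_{j,z}f|\Big).
\end{equation}
By Cauchy's formula, the inner supremum is at most twice the average of $|P_{j,z}f|$ over the circle $|z|=8c_12^j$. Put $D_l=\Pi_{l+1}-\Pi_l$. Lemmas \ref{soft} and \ref{complex} give
\begin{equation}\label{decay}
\|M_jf\|_p\le C\|f\|_p,\qquad\|M_jD_{j+k}f\|_p\le C2^{-k}\|f\|_p\quad(k\ge0).
\end{equation}
Since $P_{j,z}\Pi_jf=\Pi_jf$, (\ref{Mj}) also gives $\sup_jM_j\Pi_jf\le C\sup_tP_tf^*$, and the norm of this function is at most $C\|f\|_p$.

We combine the scales by a bootstrap of the kind introduced by \citet{NSW}. Restrict $j$ to a finite set, and let $\mathcal N<\infty$ be the $L^p$ operator norm of $\sup_jM_j$. Put $G=(\sum_l|D_lf|^2)^{1/2}$, so that $\|G\|_p\le C\|f\|_p$ by Burkholder's inequality. Fix $k\ge0$ and $0<\eta\le1$. Write $D_{j+k}f=f_j'+f_j''$, where $f_j'$ is the part on which $|D_{j+k}f|\le\eta G$. Then
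\[
|D_{j+k}f_j'|\le2\eta G^*,\qquad\sum_j|f_j''|^p\le\eta^{p-2}G^p\le\eta^{-p}G^p .
\]
As $D_{j+k}$ is a projection, the definition of $\mathcal N$ and (\ref{decay}) give
\[
\big\|\sup_jM_jD_{j+k}f\big\|_p\le C\big(\mathcal N\eta+2^{-k}/\eta\big)\|f\|_p .
\]
Take $\eta=\eta_02^{-k/2}$ and use $f=\Pi_jf+\sum_{k\ge0}D_{j+k}f$. We obtain $\mathcal N\le C\eta_0\mathcal N+C/\eta_0$. For small $\eta_0$ this bounds $\mathcal N$ independently of the finite set.

(b) The construction uses the mechanism of the ellipsoid example of \citet{BMSW}. For each $k\ge2$ take a stage of $2^k-1$ groups of coordinates. Group $a$ has $(k+1)^a$ coordinates, each of weight $\epsilon_k(1+a2^{-k})$. Let $\epsilon_k$ decrease so fast that the later stages have total weight below $\epsilon_k2^{-k-1}$, and list all the coordinates by decreasing weight.

Consider a ball of radius $\epsilon_k(1+(a+\frac12)2^{-k})$. Its points agree with the center on the earlier stages and are unrestricted on the later ones. Within stage $k$ they differ from the center in at most one coordinate, which lies in one of the groups $1,\dots,a$. So a proportion at least $k/(k+1)$ of the ball has the parity of group $a$ changed and the other parities of the stage unchanged.

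Let $F_k$ be the event that the parities of stage $k$ form a word of the Hamming code of length $2^k-1$. Then $\lambda(F_k)=2^{-k}$, and every word outside the code is one change away from a codeword. The set $F=\bigcup_kF_k$ has measure at most $1/2$, and $\limsup_{r\to0}A_r\I_F(x)=1$ for every $x\notin F$. Both estimates are consistent by Theorem \ref{main}, since $\kappa=0$.
\end{proof}

For regular weights with $\kappa<\infty$, and a density in some $L^p$ with $p>1$, it follows that the moving window estimate has $\E(f_N(x)-f(x))^2\to0$ at almost every $x$, for all admissible bandwidths. No continuity of $f$ is needed. For a biased coin, on the other hand, the failure can be total.

\begin{remark}
Let $w_i=i^{-\gamma}$ and $m_i=m\ne0$. \emph{For every $\epsilon\in(0,1)$ there is a density $f\le1/(1-\epsilon)$ with $A_rf\to0$ almost everywhere.} The moving window estimate then tends to $0$ in mean for every sequence $h_N\to0$.

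To see this, note that $n_j\asymp2^{j/\gamma}$ and $\sigma(t)^2\asymp n_j$ for large $j$ and $t\in[2^j,2^{j+1}]$. Define $F_j$ as in the proof of Theorem \ref{main}, with $c_2$ chosen so that $mb_i\ge2c_2m^2$ for all these $t$ and all $i\in W_j$. The coefficients $a_i\in[0,1]$ are monotone in $i$. By summation by parts and the strong law, $\sum_{W_j}a_i(x_i-m)=o(n_j)$ uniformly in these $t$, for almost every $x$. By (\ref{mean}) and Hoeffding's inequality, $\lambda(F_j)\le e^{-cn_j}$ and eventually $P_t(x,F_j^c)\le e^{-cn_j}$. Let $f$ be the normalized indicator of the complement of $\bigcup_{j\ge j_0}F_j$, with $j_0$ large, and apply Lemma \ref{local}.
\end{remark}

We now drop independence. The idea is that the noise in a point drawn near $X$ carries an unbiased estimate of $X$. If that point were typical, the estimate would show the correlations of the source to be strictly smaller than they are.

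\begin{theorem}\label{stat}
Let $\lambda$ be a stationary noisy source, and consider the condition
\begin{equation}\label{dich}
\lambda\text{ is the fair coin, or }\sup_jn_j<\infty .
\end{equation}
(a) For arbitrary summable weights, the exponential kernel estimate is consistent if and only if (\ref{dich}) holds.

(b) The density theorem implies (\ref{dich}). For regular weights the two are equivalent.

(c) For $w_i=i^{-\gamma}$ with $\gamma>1$, the moving window estimate is consistent if and only if $\lambda$ is the fair coin.
\end{theorem}
\begin{proof}
By Lemma \ref{UI}, necessity in (b) follows from necessity in (a). We prove necessity in (a) and (c) together. Assume that $\sup_jn_j=\infty$ and that the estimate in question is consistent.

In case (a), the pigeonhole principle gives intervals of indices $J_n$, with $|J_n|\to\infty$, on which the ratio of the largest weight to the smallest tends to $1$. Put $Q_n=P_t$ with $1/t=\max_{J_n}w_i$. In case (c), put $J_n=[n,n+\sqrt n]$ and $Q_n=A_r$ with $r=n^{1-\gamma}$. Fix a nonempty finite set $\Lambda\subset\mathbb{N}$. For a real sequence $u$, let $H_n(u)$ be the average of $\prod_{i\in\Lambda+k}u_i$ over the translates $\Lambda+k\subset J_n$.

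Let $\nu$ be the joint law of $\xi$ and $Y=(\xi_i\eta_i)$. Draw $X\sim\lambda$. Given $X$, draw $(\xi,Y)$ from $\nu$ reweighted by $e^{-td(X,Y)}$ in case (a), and by $\I_{d(X,Y)\le r}$ in case (c). Call the resulting law $\Prob_n$. Under it $Y\sim Q_n(X,\cdot)$. The density of $(\xi,Y)$ with respect to $\nu$ is $d(\lambda Q_n)/d\lambda$ evaluated at $Y$, and these densities are uniformly integrable by Lemma \ref{UI}. So functions of $(\xi,Y)$ which tend to $0$ in $\nu$-probability also do so in $\Prob_n$-probability.

For $0<\rho<1$ define
\[
U_i(\rho)=\rho\theta\xi_i+\frac{1-\rho^2\theta^2}{\rho(1-\theta^2)}\,(Y_i-\theta\xi_i).
\]
Under $\nu$, given $\xi$, the $Y_i$ are independent with means $\theta\xi_i$, and $U_i(\rho)$ has mean $\rho\theta\xi_i$. By Chebyshev's inequality,
\begin{equation}\label{prior}
H_n(U(\rho))-\rho^{|\Lambda|}H_n(Y)\to0
\end{equation}
in $\nu$-probability. On compact subsets of $(0,1)$ the left side is uniformly Lipschitz in $\rho$, so the convergence is uniform there. It therefore also holds uniformly in $\Prob_n$-probability.

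Next condition on $(X,\xi)$ under $\Prob_n$, and consider the Bernoulli measure with means $\theta\xi_i$. In case (a), $Y$ is drawn from the exponential kernel of this measure at $X$. In case (c), Lemma \ref{local} bounds the law of $Y$ by $C\sqrt n$ times that kernel, for some $t=t(X,\xi)\asymp n^\gamma$. In both cases the $\rho_i$, $i\in J_n$, are within $o(1)$ of a number $\bar\rho_n$ which lies in a fixed interval $[c,1-c]$. By (\ref{mean}), under this kernel the $U_i(\bar\rho_n)$, $i\in J_n$, are bounded and independent, with means $X_i+o(1)$. The bounded differences inequality bounds the probability of any fixed deviation of $H_n(U(\bar\rho_n))$ from its mean by $2e^{-c|J_n|}$, and this absorbs the factor $C\sqrt n$ in case (c). Hence
\begin{equation}\label{post}
H_n(U(\bar\rho_n))-H_n(X)\to0\quad\text{in }\Prob_n\text{-probability}.
\end{equation}

By stationarity and the mean ergodic theorem, $H_n$ converges in $L^1(\lambda)$ to a bounded function $H$ with $\int H\,d\lambda=\int\prod_{i\in\Lambda}x_i\,d\lambda$. From (\ref{prior}) and (\ref{post}), $H(X)-\bar\rho_n^{\,|\Lambda|}H(Y)\to0$ in $\Prob_n$-probability. Using Lemma \ref{UI}(b),
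\[
\int|H|\,d\lambda\le(1-c)\lim_n\int Q_n|H|\,d\lambda=(1-c)\int|H|\,d\lambda .
\]
So $H=0$. Every nonempty product of coordinates thus has mean $0$, and $\lambda$ is the fair coin.

For the fair coin, sufficiency is contained in Theorems \ref{main} and \ref{ae}. Suppose instead that $n_j\le n$ for all $j$. The cylinder which fixes the coordinates of $x$ with $w_i>2^{-j}$ contains $B(x,2^{-j})$ and is contained in $B(x,n2^{1-j})$. Each symbol has conditional probability at least $(1-\theta)/2$ given its predecessors. Hence $\lambda(B(x,2r))/\lambda(B(x,r))$ is bounded, and the density theorem holds for every measure with this doubling property \citep[Theorem 1.8]{heinonen}. Lemma \ref{UI} then gives consistency.
\end{proof}

\begin{remark}
Every hidden Markov source whose emission probabilities are bounded away from $0$ and $1$ is a noisy source. So is every stationary binary Markov chain with a positive transition matrix $\mathsf P$, a fact familiar from rate distortion theory \citep{gray}. Indeed, assign to the word $\xi_1\cdots\xi_n$ the mass $\int\prod_{i\le n}\frac12(1+\xi_ix_i/\theta)\,d\lambda$. These masses are consistent, and adding the noise returns $\lambda$. They are computed by multiplying the stationary vector by the matrices $\operatorname{diag}(\frac12(1\pm\xi_i/\theta))\,\mathsf P$. Consider the cone generated by the probability vectors whose entries are at least half the smallest entry of $\mathsf P$. At $\theta=1$ the matrices map its nonzero vectors into its interior. The same is true for $\theta$ near $1$, and the masses are then positive.
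\end{remark}

\section{DISCUSSION}
For the cylinder histogram, every dominating measure with full support gives a vanishing bias. For a kernel built on a weighted Hamming distance the position is quite different. If boundedly many coordinates share each scale of weight, every measure considered here may be used. Otherwise a Bernoulli measure must stay within bounded Kakutani distance of the fair coin at each scale, and a stationary noisy source must be the fair coin for the exponential kernel to work. A slow decay of the weights may seem a harmless way of letting more symbols take part in the comparison. With a biased coin and polynomially decaying weights, it can drive the estimate to zero for every choice of bandwidths tending to zero.

Several questions remain. We have assumed that the success probabilities stay away from $0$ and $1$, which excludes sparse sequences. For irregular weights, Theorem \ref{main} decides convergence in measure, but we have no criterion for the almost everywhere density theorem; Theorem \ref{ae}(b) shows that such a criterion must involve more than $\kappa$. We have not treated densities which are merely integrable, nor rates of convergence. Finally, the weights used for trees are regular, but the law of a random tree is carried by sequences in which a node is present only if its parent is. Our results do not cover such laws, and a criterion for Galton-Watson trees would be the natural next step.

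\end{document}
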